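# Minimax Regret of Piece-wise Stationary Bandits with Independent Change-Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the piece-wise stationary bandit with $A$ arms in the local switching model. In every round, arm $a$ receives an arbitrary new mean with probability $\gamma_a$, independently of the other arms. With $K$ expected changes up to the horizon $T$, the known regret bounds have order $\sqrt{AKT}$, and this rate has been regarded as optimal. We show that it is not. Up to logarithmic factors, the minimax regret is $\sqrt{(A+K)T}$ when the hazard rates are equal or their ranking is known. When the ranking is unknown it is $\sqrt{(Ah+K)T}$, where $h\le\min\{A+1,3\sqrt K\}$ is an h-index of the arms' expected numbers of changes. One algorithm, given only $A$ and $T$, attains the latter rate for every vector of hazard rates, even if the new means are chosen adaptively. It also keeps the rate $\widetilde{\mathcal O}(\sqrt{AKT})$ for arbitrary change times.

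**Keywords:** Non-stationary multi-armed bandits, local switching, minimax regret.

## 1. Introduction and related work

In a piece-wise stationary bandit, an agent repeatedly pulls one of $A$ arms whose mean rewards change at unknown times. Its regret is measured against an oracle that always pulls a currently best arm. For $K_T$ stationary segments chosen in the worst case, regret $\Omega(\sqrt{AK_TT})$ is unavoidable (Seznec et al. (2020)).

Alami (2022) studies the local switching model, in which every arm changes independently at its own hazard rate. The main result there is a bound $\mathcal O(\sqrt{AK_TT})$, plus a gap-dependent term, for known $K_T$. It is presented as order optimal. However, the worst-case lower bound needs the environment to remove the best arm at will, and the local switching model does not allow this. We determine the true rate of the model up to logarithmic factors.

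**Passively adaptive policies.** Discounting, sliding windows and periodic restarts forget old data at a preset speed (Garivier and Moulines (2011); Besbes et al. (2014)). When tuned with $K_T$, `Exp3.S` has regret $\mathcal O(\sqrt{AK_TT\log(AT)})$ (Auer et al. (2002)).

**Actively adaptive policies.** Cao et al. (2019), Besson et al. (2022) and Alami (2022) combine a change-point detector with uniform forced exploration. `AdSwitch` attains $\mathcal O(\sqrt{AK_TT\log T})$ without knowing $K_T$ (Auer et al. (2019)), and Wei and Luo (2021) give a black-box method with the same rate up to logarithms. Later work replaces $K_T$ by the number of best-arm switches (Abbasi-Yadkori et al. (2023)) or of significant shifts (Suk and Kpotufe (2022)). Zhang (2026) adapts to an unknown number of switches in oblivious adversarial bandits. In all these bounds, the number of arms multiplies the number of changes.

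**Other non-stationary bandits.** Per-arm hazard rates appear in Mellor and Shapiro (2013). In mortal bandits (Chakrabarti et al. (2008)) and Brownian bandits (Slivkins and Upfal (2008)), the means themselves follow a stochastic law, whereas ours are arbitrary. Gerogiannis et al. (2024) consider one geometric clock for the whole environment. Zheng et al. (2019) exploit a small pool of recurring best arms, and Levy et al. (2026) give separate change budgets to classes of arms.

**Contributions and outline.** In the local switching model, we replace the product $AK$ by $Ah+K$, and by $A+K$ when the hazard rates are equal or their ranking is known. We need no knowledge of the number of changes and no condition on gaps, change magnitudes or spacing. We prove lower bounds that match up to a factor $\mathcal O(\log^4T)$ for every vector of hazard rates.

Section 2 defines the model and Section 3 the algorithm. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

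## 2. The piece-wise stationary bandit with local switching

Let $T\ge A\ge2$. The change times are given by *clocks* $\xi_{a,t}\in\{0,1\}$, $2\le t\le T$. Arm $a$ *rings* in round $t$ if $\xi_{a,t}=1$.

In round $t$, the environment first sets the mean $\mu_{a,t}\in[0,1]$ of each ringing arm, or of every arm if $t=1$. The other arms keep their means. The agent then pulls an arm $A_t$ and observes only its reward. The clocks, the agent's coins, the environment's coins and the reward noise are mutually independent.

The rings of an arm cut its time line into *pieces*. The total number of pieces is $N=A+\sum_{a,t}\xi_{a,t}$. The rounds in which some arm rings cut $\{1,\dots,T\}$ into $K_T$ *segments*, so $K_T\le N\le AK_T$. A ring may leave the mean unchanged. If every ring changes the mean, $K_T$ is the quantity used by Alami (2022).

**Assumption 1** (Bernoulli rewards)**.** *The reward in round $t$ is drawn from $\mathcal B(\mu_{A_t,t})$.*

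**Assumption 2** (Local switching)**.** *The $\xi_{a,t}$ are independent, with $\mathbb P(\xi_{a,t}=1)=\gamma_a\in(0,1)$. The means set in round $t$ may be randomized. They may depend on all earlier means, actions and rewards and on the clocks up to round $t$, but not on later clocks.*

These are Assumptions 1 and 2 of Alami (2022). That paper leaves the rule for new means unspecified, and we allow every rule that does not read the future.

Sort the hazard rates as $\gamma_{(1)}\ge\dots\ge\gamma_{(A)}$, put $\gamma_{(A+1)}=0$, and define
$$\Gamma=\sum_a\gamma_a,\qquad K=1+T\Gamma,\qquad h=\min_{1\le k\le A+1}\big(k+T\gamma_{(k)}\big).$$
If $\Gamma\le1$, then $K/4\le\mathbb E[K_T]\le K$. Up to constants, $h$ is one plus the index of Hirsch (2005): the largest $k$ such that $k$ arms each expect at least $k$ changes. Since $T\gamma_{(k)}\le K/k$,
$$1\le h\le\min\{A+1,\,3\sqrt K\},\qquad\text{and}\qquad Ah\le A+K\ \text{ for equal hazard rates.}\tag{1}$$

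**Regret minimization.** With $\mu_t^\star=\max_a\mu_{a,t}$, the regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T(\mu^\star_t-\mu_{A_t,t}).$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 3. The framework of priced probing

The algorithm maintains a *level*, the highest reward that it has certified for some arm. It exploits that arm and occasionally tests whether another arm exceeds the level.

Dismissing an arm at distance $g$ below the level costs about $1/g$. While the level rises in steps of size $\varepsilon$, an unchanged arm falls further behind, so the costs of dismissing it repeatedly form a harmonic sum. The sum starts again only if that arm changes or the level falls. The level falls only when a certified arm changes, and the environment cannot choose when this happens.

Random tests on dyadic scales, with an exploration rate driven by past detections, come from `AdSwitch` (Auer et al. (2019)). Zhang (2026) similarly raises a learning rate according to observed improvements. We also use the move-to-front rule (Sleator and Tarjan (1985)). The new elements are the prices in (2) and their amortization along the rise of the level.

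Throughout,
$$L=\lceil2\log_2T\rceil,\qquad \rho_n=\sqrt{L/n},\qquad \mathcal E=\{2^{-1},\dots,2^{-L}\},\qquad\theta=12AL^3 .$$

### 3.1. Floors and probes

Each arm $a$ and *scale* $\varepsilon\in\mathcal E$ have a *floor* $z_{a,\varepsilon}$. The level $\ell_t$ is the largest floor at the start of round $t$.

A *probe* of $(a,\varepsilon)$ with *base* $x$ is a sequential test on fresh pulls of $a$. It either certifies a mean of at least $x+\varepsilon$ or rules out a mean of at least $x+2\varepsilon$. Running probes share the rounds through a queue, which holds at most one probe per scale.

### 3.2. Prices

Each pair $(a,\varepsilon)$ also has an *anchor* $u_{a,\varepsilon}$, a rough estimate of the arm's mean used to predict the cost of a probe. The arms are kept in a list, and $b\preceq a$ means that $b$ equals or precedes $a$. A counter $W$ accumulates the prices of successful probes.

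From the state at the start of round $t$, in which the counter equals $W_t$, define
$$g_t(a,\varepsilon)=\varepsilon+|\ell_t-u_{a,\varepsilon}|,\qquad w_t(a,\varepsilon)=\sum_{b\preceq a}\frac{\varepsilon}{g_t(b,\varepsilon)}\in(0,A],\tag{2}$$
$$\alpha_t=\frac{\min\{1,\sqrt{W_t/T}\}}{3L^2},\qquad p_t(a,\varepsilon)=\frac{\alpha_t\,\varepsilon}{w_t(a,\varepsilon)}.$$
The $p_t(a,\varepsilon)$ sum to at most one by Lemma 1.

### 3.3. The algorithm

**Algorithm 1** (`PRICED-PROBING`)

*Initialization.* Set all floors, anchors and *accounts* $v_a$ to $0$, and set $W=AL$. The queue is empty and the list is in any order.

*For $t=1,\dots,T$, perform Step 1 and then exactly one of Steps 2 and 3.*

1. **Launch.** Draw the pair $(a,\varepsilon)$ with probability $p_t(a,\varepsilon)$, and nothing with the remaining probability. If a pair is drawn and the queue has no probe of scale $\varepsilon$, append a probe of this pair. It has base $x=\ell_t$, *width* $g=g_t(a,\varepsilon)$ and *price* $w=w_t(a,\varepsilon)$.

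2. **Probe, if the queue is not empty.** Pull the arm of the first probe $(a,\varepsilon,x,g,w)$. Let $n$ be the number of pulls of this probe and $\bar X$ their average reward.
   - If $\bar X-\rho_n\ge x+\varepsilon$, *accept* it. Set $z_{a,\varepsilon}=x+\varepsilon$ and add $w$ to both $W$ and $v_a$. If now $v_a\ge\theta$, move $a$ to the front of the list and set $v_a=0$. *Abort* every probe whose base $x'$ and scale $\varepsilon'$ satisfy $x'+4\varepsilon'<x+\varepsilon$.
   - Otherwise, if $\bar X+\rho_n<x+2\varepsilon$, *reject* it.
   - Otherwise the test is *inconclusive*, and the probe goes to the back of the queue.

   Accepted, rejected and aborted probes leave the queue. A leaving probe of width $g$ is *long* if it had at least $324L/g^2$ inconclusive tests. A long probe sets the anchor of its pair to its base.

3. **Exploit, if the queue is empty.** Choose a largest floor $z_{a,\varepsilon}$ and pull $a$. Let $n$ and $\bar X$ be the number and average reward of the Step 3 pulls made for this floor since it was last set. If $\bar X+\rho_n<z_{a,\varepsilon}$, *revoke* the floor by setting it to $0$.

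The *sorted variant* lists the arms by decreasing hazard rate and never reorders them.

## 4. Performance analysis

From now on, $W$ denotes the final value of the counter. Theorem 1 bounds the regret in terms of $W$, and Theorem 2 controls $W$. Together they give our main result, Corollary 1. By *fixed clocks* we mean an arbitrary deterministic array $\xi$, with new means that may still be chosen adaptively. Assumption 1 is in force throughout.

**Theorem 1** (Regret in terms of the total price)**.** *For both variants, under Assumption 2 or for fixed clocks,*
$$\mathcal R_T\lesssim L^2\sqrt{T\,\mathbb E[W]}+L^{5/2}\sqrt{T\,\mathbb E[N]}.$$

**Theorem 2** (Control of the total price)**.**

*(a) Under Assumption 2, Algorithm 1 has $\mathbb E[W]\lesssim L^4(Ah+K)$.*

*(b) Under Assumption 2, the sorted variant has $\mathbb E[W]\lesssim L^4(A+K)$.*

*(c) For fixed clocks, Algorithm 1 has $\mathbb E[W]\lesssim L^3AK_T$.*

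Substituting these bounds in Theorem 1, and using $\mathbb E[N]\le A+K$, $N\le AK_T$ and (1), gives the following.

**Corollary 1** (Regret upper bounds)**.**

*(a) Under Assumption 2, Algorithm 1, given only $A$ and $T$, satisfies*
$$\boxed{\ \mathcal R_T\lesssim\sqrt{(Ah+K)\,T}\ \log^4T.\ }$$
*In particular, $\mathcal R_T\lesssim\sqrt{(A+K)T}\log^4T$ if the hazard rates are equal or if $K\ge A^2$.*

*(b) Under Assumption 2, the sorted variant satisfies $\mathcal R_T\lesssim\sqrt{(A+K)T}\log^4T$ for all hazard rates.*

*(c) For fixed clocks, Algorithm 1 satisfies $\mathcal R_T\lesssim\sqrt{AK_TT}\log^{7/2}T$.*

**Remark 1.** The upper bounds use only that rewards lie in $[0,1]$ and have conditional mean $\mu_{A_t,t}$.

**Theorem 3** (Lower bounds)**.** *Fix $T\ge A\ge2$, a hazard vector $\gamma$, and any policy, which may depend on $\gamma$.*

*(a) Some environment satisfying Assumption 2 with hazard vector $\gamma$ gives*
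$$\mathcal R_T\gtrsim\min\{T,\sqrt{(A+K)T}\}.$$

*(b) Some environment satisfying Assumption 2 with a permutation of $\gamma$ gives*
$$\mathcal R_T\gtrsim\min\{T,\sqrt{(Ah+K)T}\}.$$

*(c) Let all hazard rates equal $\gamma_0$, with $\lceil1/(\gamma_0\sqrt A)\rceil\le T/3$. If new means may depend on future clocks, some environment gives*
$$\mathcal R_T\gtrsim T\min\{1,A^{3/4}\sqrt{\gamma_0}\}.$$

**Discussion 1** (Comparison with earlier bounds)**.** Before logarithms, Corollary 1(a) improves on $\sqrt{AKT}$ by a factor of order $\min\{\sqrt A,\sqrt{K/h}\}$. This is always at least of order $\min\{\sqrt A,K^{1/4}\}$. For equal hazard rates and $A=K=T^{1/5}$, the rate falls from $T^{7/10}$ to $T^{3/5}$.

Counting best-arm switches or significant shifts does not give this gain. For example, let a ring in round $t$ set the mean to $t/T$. Most rings then create a new best arm, which leads by about $1/K$ for about $T/K$ rounds. Such shifts are significant once $T\gg AK^3$.

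When $A$ or $K$ is bounded, our logarithmic factors make the bound weaker than that of `AdSwitch`.

**Discussion 2** (Knowledge of the hazard rates)**.** By Theorem 3(a) and (b), the first two bounds of Corollary 1, capped at $T$, are optimal up to logarithms for every hazard vector. Thus knowing the ranking of the rates is nearly as good as knowing their values. Not knowing the ranking can cost a polynomial factor. If $\sqrt A$ arms have rate $\sqrt A/T$ and the other rates are negligible, that factor is about $A^{1/4}$.

**Discussion 3** (Role of unpredictability)**.** In its sublinear range, the bound of Theorem 3(c) has order $A^{1/4}\sqrt{KT}$. Its change times have the same law as in Corollary 1(a). So the corollary cannot follow from any guarantee that depends only on the realized change times.

## 5. Conclusion and future work

In the local switching model, the number of arms need not multiply the number of changes. We have determined the minimax regret of this model up to logarithmic factors, for every hazard vector and with or without knowledge of the ranking. The exact logarithmic factor remains open. The results are theoretical: we have not optimized constants or run experiments.

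## References

Y. Abbasi-Yadkori, A. György, and N. Lazic. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.

R. Alami. Bayesian change-point detection for bandit feedback in non-stationary environments. *ACML*, 2022.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NIPS*, 2014.

L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 2022.

Y. Cao, Z. Wen, B. Kveton, and Y. Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. *AISTATS*, 2019.

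D. Chakrabarti, R. Kumar, F. Radlinski, and E. Upfal. Mortal multi-armed bandits. *NIPS*, 2008.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

A. Gerogiannis, Y.-H. Huang, and V. Veeravalli. Is prior-free black-box non-stationary reinforcement learning feasible? arXiv:2410.13772, 2024.

J. Hirsch. An index to quantify an individual's scientific research output. *PNAS*, 2005.

O. Levy, N. Touitou, and A. Rosenberg. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460, 2026.

J. Mellor and J. Shapiro. Thompson sampling in switching environments with Bayesian online change point detection. arXiv:1302.3721, 2013.

J. Seznec, P. Ménard, A. Lazaric, and M. Valko. A single algorithm for both restless and rested rotting bandits. *AISTATS*, 2020.

D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 1985.

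A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. *COLT*, 2008.

J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.

M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

K. Zheng, H. Luo, I. Diakonikolas, and L. Wang. Equipping experts/bandits with long-term memory. *NeurIPS*, 2019.

## Appendix A. Preliminary lemmas

Floors, bases and anchors lie in $[0,1]$, so $2^{-L}\le g_t(a,\varepsilon)\le3/2$. Also $L\ge2$ and $A\le T\le2^{L/2}$. Probes still in the queue after round $T$ are regarded as aborted.

**Lemma 1.** *In every round, $\sum_{a,\varepsilon}p_t(a,\varepsilon)/g_t(a,\varepsilon)\le2L^2\alpha_t$. Consequently $\sum_{a,\varepsilon}p_t(a,\varepsilon)\le1$.*

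*Proof.* Fix $\varepsilon$, number the arms in list order, and put $H_j=\sum_{i\le j}1/g_t(i,\varepsilon)$. Then $p_t(j,\varepsilon)=\alpha_t/H_j$, and
$$\sum_{j=1}^A\frac{H_j-H_{j-1}}{H_j}\le1+\ln\frac{H_A}{H_1}\le1+\ln\Big(\tfrac32A2^L\Big)\le2L.$$
Sum over the $L$ scales. The second claim follows from $g_t\le3/2$ and $\alpha_t\le1/(3L^2)$. ∎

**The good event.** A *certificate* is an accepted probe together with the floor it sets. A *sample* is the sequence of pulls of one probe, or the sequence of Step 3 pulls made for one certificate. Let $\mathcal G$ be the event that, for every sample and every $n$ up to its length,
$$|\bar X-\bar\mu|\le\rho_n,$$
where $\bar X$ and $\bar\mu$ average the rewards and the true means of its first $n$ pulls.

A sample is identified by its type and the launch round of its probe, which gives $2T$ possibilities. Whether a pull belongs to a given sample is decided before its reward is seen. The centered rewards along a sample, padded with zeros, are therefore martingale differences in predictable intervals of length one. The Azuma–Hoeffding inequality and a union bound give
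$$\mathbb P(\mathcal G^c)\le4T^2e^{-2L}\le4T^{-3}.\tag{3}$$

For a probe $P$ with $k_P$ inconclusive tests, put $c_P=1+\sqrt{Lk_P}$.

**Lemma 2.** *Let $P$ have base $x$ and scale $\varepsilon$.*

*(i) In every round that $P$ spends in the queue, $x\le\ell_t\le x+4\varepsilon$.*

*(ii) We have $k_P<4L/\varepsilon^2$. While $P$ remains in the queue, its $j$-th pull occurs within its first $jL$ rounds. It spends at most $2Lc_P/\varepsilon$ rounds there.*

*(iii) On $\mathcal G$, its pulls contribute at most $6c_P$ to $\sum_t(\ell_t-\mu_{A_t,t})$.*

*Proof.* No floor is revoked while the queue is non-empty. An acceptance raises the floor concerned, since that floor was at most the base at launch and has not changed since. This gives the lower bound in (i), and the abort rule gives the upper bound.

Write $k=k_P$. If $k\ge1$, the $k$-th test was inconclusive, so $x+2\varepsilon-\rho_k\le\bar X<x+\varepsilon+\rho_k$. Hence
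$$\varepsilon<2\rho_k,\qquad\text{and on }\mathcal G,\quad x+2\varepsilon-2\rho_k\le\bar\mu\le x+\varepsilon+2\rho_k.\tag{4}$$
In particular $k<4L/\varepsilon^2$ and $\varepsilon(k+1)\le2c_P$, and both inequalities also hold for $k=0$. The queue holds at most $L$ probes, which gives the claim on the $j$-th pull. Thus $P$ stays at most $L(k+1)\le2Lc_P/\varepsilon$ rounds.

Finally, $P$ has at most $k+1$ pulls. By (i) and (4), the first $k$ contribute at most $k(2\varepsilon+2\rho_k)\le6\sqrt{Lk}$. A further pull contributes at most $1$. ∎

**Lemma 3.** *On $\mathcal G$, there are at most $2LN$ long probes of each scale.*

*Proof.* Probes of one scale $\varepsilon$ are disjoint in time. So at most $N$ of them are not contained in a single piece of their arm.

Consider a long probe contained in a piece with mean $\mu$. Let $u$ be the anchor of its pair at launch, and let $k=k_P$. Being long means $\rho_k\le g/18$. By (4),
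$$\varepsilon+|x-\mu|\le6\rho_k\le\frac g3\le\frac{\varepsilon+|x-\mu|+|u-\mu|}{3}.$$
Therefore $\varepsilon+|x-\mu|\le|u-\mu|/2$. The anchor then becomes $x$ and keeps this value until the next long probe of the same pair ends.

By induction, the $j$-th long probe of scale $\varepsilon$ inside the piece satisfies $\varepsilon+|x-\mu|\le2^{-j}$. This forces $j\le L$. The total is at most $N+LN\le2LN$. ∎

The *life* of a certificate runs from the launch of its probe until its floor is revoked or overwritten, or until $T$. The certificate is *sound* if its life is contained in one piece of its arm.

**Lemma 4.** *On $\mathcal G$, no sound certificate is revoked, and the Step 3 pulls contribute at most $5L\sqrt{NT}$ to $\sum_t(\ell_t-\mu_{A_t,t})$.*

*Proof.* For a sound certificate with floor $z$ and mean $\mu$, the acceptance test gives $z\le\mu$. Hence $\bar X+\rho_n\ge z$ at each Step 3 test, and its pulls contribute at most $0$. Pulls at level $0$ also contribute at most $0$.

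Any round lies in the lives of at most two certificates of a given pair. So there are at most $2LN$ unsound certificates. If one of them has $n\ge1$ Step 3 pulls, it passed its first $n-1$ tests. Its contribution is thus at most $1+2\sqrt{L(n-1)}\le3\sqrt{Ln}$. By Cauchy–Schwarz, the total is at most $3\sqrt{L\cdot2LN\cdot T}\le5L\sqrt{NT}$. ∎

## Appendix B. Proof of Theorem 1

We may assume $\mathbb E[W]\le T$, since $\mathcal R_T\le T$. Put $d_t=\mu_t^\star-\ell_t$. By (3), Lemma 2(iii) and Lemma 4,
$$\mathcal R_T\le1+\mathbb E\Big[\mathbb I_{\mathcal G}\Big(\sum_td_t+6\sum_Pc_P+5L\sqrt{NT}\Big)\Big].\tag{5}$$

**Step 1: the cost of probes.** A probe of width $g$ that is not long has $c_P\le1+18L/g\le19L/g$. By Lemma 1, the expected sum of $c_P$ over such probes is at most
$$38L^3\,\mathbb E\sum_t\alpha_t\le13L\sqrt{T\,\mathbb E[W]}.$$
On $\mathcal G$ there are at most $2L^2N$ long probes. Each has $c_P\le2\sqrt{Lk_P}$, and $\sum_Pk_P\le T$. By Cauchy–Schwarz and Jensen's inequality,
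$$\mathbb E\Big[\mathbb I_{\mathcal G}\sum_Pc_P\Big]\le13L\sqrt{T\,\mathbb E[W]}+3L^{3/2}\sqrt{T\,\mathbb E[N]}.\tag{6}$$

**Step 2: classifying the rounds.** Rounds with $d_t<2^{1-L}$ contribute at most $1$ to $\sum_td_t$. For every other round, let $\varepsilon_t\in\mathcal E$ satisfy $2\varepsilon_t\le d_t<4\varepsilon_t$. Let $r_t$ be the number of rounds left in the current segment, including $t$. There are three cases.

- The round is *blocked* if, at its start, the queue contains a probe of scale at least $\varepsilon_t$. By Lemma 2(ii), blocked rounds contribute at most $8L\sum_Pc_P$.
- The round is *late* if $r_t<4L^2/\varepsilon_t^2$. Then $d_t\le8L/\sqrt{r_t}$. Summing within each segment and applying Cauchy–Schwarz, late rounds contribute at most $16L\sqrt{K_TT}\le16L\sqrt{NT}$.
- Otherwise the round is *open*.

**Step 3: the right probe succeeds.** Let $t$ be open and let $a_t^\star$ be the optimal arm of smallest index. We claim that, on $\mathcal G$, a probe of $(a^\star_t,\varepsilon_t)$ launched in round $t$ is accepted. Its base is $x=\ell_t$, so
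$$x+2\varepsilon_t\le\mu_t^\star<x+4\varepsilon_t.$$

Within the current segment it cannot be rejected, because $\bar X+\rho_n\ge\mu^\star_t$.

It cannot be aborted there by another acceptance either. A probe already in the queue has scale below $\varepsilon_t$ and, by Lemma 2(i), base at most $x$. So it can only set a floor below $x+\varepsilon_t$. A probe launched later and accepted within the segment sets a floor of at most $\mu_t^\star$.

By Lemma 2(ii), our probe reaches a conclusive test within $4L^2/\varepsilon_t^2\le r_t$ rounds. This proves the claim.

**Step 4: open rounds.** Let $J_t$ indicate that $(a_t^\star,\varepsilon_t)$ is drawn in round $t$. In an open round, this draw results in a launch. Define
$$Y=\sum_{t\text{ open}}J_t\,\frac{w_t(a_t^\star,\varepsilon_t)}{\alpha_t}.$$
Condition on the entire clock array, the history before round $t$, and the means of round $t$. This determines whether $t$ is open and determines the pair $(a_t^\star,\varepsilon_t)$. The draw still has law $p_t$. Hence
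$$\mathbb E\sum_{t\text{ open}}d_t\le4\,\mathbb E\sum_{t\text{ open}}\varepsilon_t=4\,\mathbb E[Y].$$

List all accepted probes in order of launch, with launch rounds $s_j$ and prices $\omega_j$. Among the first $j$, at most $L$ have not been accepted before round $s_j$, and each has price at most $A$. Since the counter starts at $AL$, we get $W_{s_j}\ge\omega_1+\dots+\omega_j$. By Step 3, on $\mathcal G$,
$$Y\le\sum_j\frac{\omega_j}{\alpha_{s_j}}\le3L^2\sum_j\omega_j\Big(1+\sqrt{\frac T{\omega_1+\dots+\omega_j}}\Big)\le3L^2\big(W+2\sqrt{TW}\big).$$
We always have $Y\le3L^2T^{5/2}$, so by (3) the event $\mathcal G^c$ adds at most $12L^2$ to $\mathbb E[Y]$. Since $\mathbb E[W]\le T$, it follows that $\mathbb E[Y]\lesssim L^2\sqrt{T\,\mathbb E[W]}$.

Inserting this bound, Step 2 and (6) in (5) proves the theorem. ∎

## Appendix C. Proof of Theorem 2

We always have $W\le AL+AT$, so $\mathbb E[W\mathbb I_{\mathcal G^c}]\le AL+4$. It suffices to bound $\mathbb E[W\mathbb I_{\mathcal G}]$. Let $M$ be the number of moves to the front. Each move empties an account holding at least $\theta$, so
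$$M\le W/\theta.\tag{7}$$

Fix a deterministic set $S$ of arms and a scale $\varepsilon$. Let $P_1,P_2,\dots$ be the accepted probes of scale $\varepsilon$ on arms of $S$, in chronological order. Write $s_j$ for their launch rounds and $x_j$ for their bases. Call $j$ a *relapse* if $P_{j+1}$ exists and $x_{j+1}<x_j+\varepsilon$. Let $D_{S,\varepsilon}$ be the number of relapses.

**Lemma 5.** *On $\mathcal G$, $D_{S,\varepsilon}\le K_T-1$. Under Assumption 2,*
$$\mathbb E[D_{S,\varepsilon}\mathbb I_{\mathcal G}]\le2T\max_{a\in S}\gamma_a.$$

*Proof.* The floor $x_j+\varepsilon$ set by $P_j$ cannot be overwritten before round $s_{j+1}$. If $j$ is a relapse, it was therefore revoked before that round. By Lemma 4, on $\mathcal G$ the arm of $P_j$ rings in the interval $(s_j,s_{j+1})$. These intervals are disjoint, which proves the first claim.

Call an arm of $S$ *watched* in round $t$ if, at the end of round $t-1$, it is the arm of the running probe of scale $\varepsilon$ or of the most recently accepted $P_j$. Each ring found above is a ring of a watched arm.

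At most two arms are watched in each round. They are determined by the history before that round, which under Assumption 2 is independent of that round's clocks. So the expected number of rings of watched arms is at most $2T\max_{a\in S}\gamma_a$. ∎

**Lemma 6.** *Let $1\le m\le A$. Consider the accepted probes whose arm belongs to $S$ and was among the first $m$ of the list at launch. On $\mathcal G$, their total price is at most*
$$3Lm\sum_{\varepsilon\in\mathcal E}(1+D_{S,\varepsilon})+6L^3N+3L^2M.$$

*Proof.* Place the first $m$ arms of the list in $m$ seats. A move to the front changes this set by at most one exchange, and we give the entering arm the vacated seat.

Fix $\varepsilon$. Let $y_{i,j}$ be the scale-$\varepsilon$ anchor of the occupant of seat $i$ at the start of round $s_j$. By (2), the total price at this scale is at most
$$\sum_{i=1}^m\sum_j\frac{\varepsilon}{\varepsilon+|x_j-y_{i,j}|}.$$
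For each seat $i$, cut the inner sum after index $j$ whenever $j$ is a relapse or $y_{i,j+1}\ne y_{i,j}$. A long probe or a move to the front affects at most one seat. By Lemma 3, there are at most $m(1+D_{S,\varepsilon})+2LN+M$ blocks over all seats.

Within a block the anchor is a constant $y$, and the bases are points of $[0,1-\varepsilon]$ at least $\varepsilon$ apart. On either side of $y$, the $r$-th nearest base contributes at most $1/r$. So a block contributes at most $2\sum_{r\le2^L}1/r\le3L$. Summing over blocks and scales proves the lemma. ∎

**Proof of (a).** Label the arms so that $\gamma_1\ge\dots\ge\gamma_A$, put $\gamma_{A+1}=0$, and let $k^\star$ attain the minimum defining $h$. For integers $0\le i\le\log_2A$, define
$$S_i=\{a:2^i\le a<\min(2^{i+1},k^\star)\},\qquad m_i=\min\{A,\,8L2^i\}.$$
There are at most $L$ such sets. Put also $S_\infty=\{a:a\ge k^\star\}$ and $m_\infty=A$. An arm of $S_i$ is *misplaced* in a round if its position at the start of that round exceeds $m_i$. This can happen only when $i<\infty$ and $m_i=8L2^i$.

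*Probes launched on misplaced arms.* Consider a maximal interval of rounds in which a given arm of $S_i$ is misplaced, and the accepted probes launched on it during that interval. Those accepted before the last round of the interval have total price below $\theta$, since otherwise the arm would have moved to the front earlier. The others are all in the queue in the last round, so their total price is at most $LA\le\theta$. The interval thus accounts for a price of at most $2\theta$.

Between two such intervals, the arm travels from position $1$ to beyond position $m_i$. This takes at least $m_i$ moves. By (7), the accepted probes launched on misplaced arms have total price at most
$$\sum_{i<\infty}|S_i|\cdot2\theta\Big(1+\frac M{8L2^i}\Big)\le2\theta k^\star+\frac{\theta M}4\le2\theta k^\star+\frac W4.$$

*All other probes.* Apply Lemma 6 to each of the at most $2L$ pairs $(S_i,m_i)$, including $i=\infty$. The terms in $M$ add up to at most $6L^3M\le W/4$. Hence, on $\mathcal G$,
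$$\frac W2\le AL+2\theta k^\star+12L^4N+3L\sum_im_i\sum_\varepsilon(1+D_{S_i,\varepsilon}).\tag{8}$$
By Lemma 5, the expectation of the last term on $\mathcal G$ is at most
$$3L^2\Big[8L\sum_{i<\infty}2^i(1+2T\gamma_{2^i})+A(1+2T\gamma_{k^\star})\Big].$$
We have $\sum_{i<\infty}2^i\le2A$. Since the rates are sorted, $\sum_{i<\infty}2^i\gamma_{2^i}\le2\Gamma$. Moreover $k^\star+T\gamma_{k^\star}=h$ and $\mathbb E[N]\le A+K$. Substituting in (8) gives $\mathbb E[W\mathbb I_{\mathcal G}]\lesssim L^4(Ah+K)$.

**Proof of (b).** Repeat the argument with $k^\star$ replaced by $A+1$, labelling the arms in list order. Then $S_\infty$ is empty, $M=0$, and no arm is ever misplaced. The term $2\theta k^\star$ disappears from (8), and the remaining terms give $\mathcal O(L^4(A+K))$.

**Proof of (c).** Apply Lemma 6 to the set of all arms with $m=A$. By Lemma 5, (7) and $N\le AK_T$, on $\mathcal G$,
$$W\le AL+3L^2AK_T+6L^3AK_T+W/8.$$
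Rearranging completes the proof. ∎

## Appendix D. Proof of Theorem 3

The following lemma is the standard argument of Auer et al. (2002).

**Lemma 7.** *Let $n\ge1$ and $\delta_n=\frac1{16}\min\{1,\sqrt{A/n}\}$. Let $B$ be a set of at least $\max\{2,A/2\}$ arms. Take a deterministic table of means in which the arms of $B$ have mean $1/2$ on an interval $I$ of at most $3n$ rounds. Raise a uniformly random $b\in B$ to $1/2+\delta_n$ on $I$. Then every policy has $\mathbb P(A_t=b)\le3/4$ for each $t\in I$.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_b$ be the laws of the history up to $A_t$ under the original and the modified table. Let $n_b$ count the pulls of $b$ in $I$ before $t$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_b)\le4\delta_n^2\,\mathbb E_0[n_b]$, and $\sum_bn_b\le3n$. By the inequalities of Pinsker and Jensen,
$$\frac1{|B|}\sum_{b\in B}\mathbb P_b(A_t=b)\le\frac1{|B|}+\delta_n\sqrt{\frac{6n}{|B|}}\le\frac12+\frac{\sqrt{12}}{16}\le\frac34.\qquad∎$$

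**Step 1: the bound $T\min\{1,\sqrt\Gamma\}$ for known rates.** Keep one arm of smallest hazard rate at mean $1/2$. Sums in this step range over the other arms, whose rates add up to $\Gamma'\ge\Gamma/2$. Put
$$q_a=\frac{\gamma_a}{2\Gamma'}\le\frac12,\qquad\delta=\frac18\min\{1,\sqrt{\Gamma'}\}.$$
Independently for each piece of arm $a$, choose the mean $1/2+\delta$ with probability $q_a$ and $1/2-\delta$ otherwise. Since $\sum_aq_a=1/2$,
$$\mathbb E[\mu_t^\star]-\tfrac12\ge(1-e^{-1/2})\,\delta\ge\tfrac38\delta.$$

Fix $a$ and $t$, and let $\mathbb P^\pm_{a,t}$ be the law conditional on $\mu_{a,t}=1/2\pm\delta$. Let $n_{a,t}$ count the pulls of $a$ before $t$ within its current piece. Given the clocks and the values of all other pieces, only these pulls distinguish the two laws of the history up to $A_t$.

Each such pull has divergence at most $16\delta^2$. The divergence from $\mathbb P^-_{a,t}$ to $\mathbb P^+_{a,t}$ is therefore at most $16\delta^2\,\mathbb E^-_{a,t}[n_{a,t}]\le32\delta^2\,\mathbb E[n_{a,t}]$. Pinsker's inequality gives
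$$\mathbb P^+_{a,t}(A_t=a)\le\mathbb P^-_{a,t}(A_t=a)+4\delta\sqrt{\mathbb E[n_{a,t}]}.$$
Future rings are independent of the current action, so
$$\sum_t\mathbb E[n_{a,t}]=\sum_s\mathbb P(A_s=a)\sum_{t=s+1}^T(1-\gamma_a)^{t-s}\le\frac1{\gamma_a}\sum_s\mathbb P(A_s=a).$$
Using $q_a\le1-q_a$ and then Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\sum_t\big(\mu_{A_t,t}-\tfrac12\big)&=\delta\sum_{a,t}\big[q_a\mathbb P^+_{a,t}(A_t=a)-(1-q_a)\mathbb P^-_{a,t}(A_t=a)\big]\\&\le4\delta^2\sum_{a,t}q_a\sqrt{\mathbb E[n_{a,t}]}\le4\delta^2\sqrt{\frac T2}\sqrt{\frac T{2\Gamma'}}\le\frac{\delta T}4.\end{aligned}$$
Hence $\mathcal R_T\ge\delta T/8\gtrsim T\min\{1,\sqrt\Gamma\}$.

**Step 2: the bound $\min\{T,\sqrt{AhT}\}$ for an unknown ranking.** We hide the ranking with a random permutation. Levy et al. (2026) use a similar device for classes with change budgets.

Put $k=\max\{1,\lfloor h/20\rfloor\}$ and $n=\lfloor T/(2k)\rfloor$. Then $h/40\le k\le A/2$ and $n\ge T/(4k)$. If $k\ge2$, the definition of $h$ gives $T\gamma_{(k)}\ge h-k\ge19k$, so $n\gamma_{(k)}\ge4$.

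Cut the first $2kn$ rounds into $k$ epochs of length $2n$. For each rank $j$, draw a clock of rate $\gamma_{(j)}$. Attach it to arm $\sigma(j)$, where $\sigma$ is an independent uniform permutation. Whenever the mean of $\sigma(j)$ is set, give it the value $1/2+\delta_n$ if $j\le k$ and the round lies in epoch $j$. Otherwise give it the value $1/2$. For each $\sigma$, this environment satisfies Assumption 2.

Let $E_i$ be the event that clock $i$ rings in the first half of epoch $i$, and that every clock $j<i$ rings between the end of epoch $j$ and the middle of epoch $i$. We count round $1$ as a ring, so $E_1$ is certain. For $i\ge2$,
$$\mathbb P(E_i^c)\le e^{-4}+\sum_{r\ge1}e^{-4r}<\tfrac12.$$
On $E_i$, arm $\sigma(i)$ is the only arm above $1/2$ throughout the second half of epoch $i$.

Condition on clocks satisfying $E_i$ and on $\sigma(1),\dots,\sigma(i-1)$. Then $\sigma(i)$ is uniform on the remaining $A-i+1\ge A/2+1$ arms. The table of means up to the end of epoch $i$ has the form required by Lemma 7. So the second half of the epoch has conditional expected regret at least $n\delta_n/4$.

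Summing over the epochs, some $\sigma$ gives
$$\mathcal R_T\ge\frac{kn\delta_n}8\ge\frac{T\delta_n}{32}\gtrsim\min\{T,\sqrt{AhT}\}.$$

**Step 3: parts (a) and (b).** Part (b) follows by taking the larger of the bounds of Steps 1 and 2. For part (a), an environment may keep all means constant whatever the clocks. Lemma 7 with $n=T$ and $I=\{1,\dots,T\}$ then gives $\mathcal R_T\gtrsim\sqrt{AT}$. Combine this with Step 1.

**Step 4: part (c).** Put $n=\lceil1/(\gamma_0\sqrt A)\rceil$ and use $\lfloor T/(3n)\rfloor\ge T/(6n)$ epochs of length $3n$. Call an arm *available* in an epoch if it rings in both the first and the last third, again counting round $1$ as a ring. Each arm is available independently with probability at least $(1-e^{-1/\sqrt A})^2\ge1/(4A)$. So some arm is available with probability at least $1-e^{-1/4}$.

In that case, choose an available arm uniformly. Raise it to $1/2+\delta_n$ at its first ring of the epoch, and return it to $1/2$ at its first ring in the last third. All other means equal $1/2$.

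Given these two times and the earlier epochs, the chosen arm is uniform by symmetry. By Lemma 7, the middle third then has conditional expected regret at least $n\delta_n/4$. Summing over epochs,
$$\mathcal R_T\gtrsim T\delta_n\gtrsim T\min\{1,A^{3/4}\sqrt{\gamma_0}\}.\qquad∎$$

**Remark 2.** The lower bounds remain valid if every ring must change the mean. Add $\eta t$ to each value set in round $t$. For small $\eta>0$, every ring is then a true change, and the regret of a fixed policy is continuous at $\eta=0$.
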